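# Nearly Optimal Quantum Speedup in Adaptive Boosting of Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBoost combines $T$ weak classifiers into a weighted vote whose coefficients are computed one after another. Wang, Ma, Hsieh and Yung proposed a quantum algorithm that estimates these coefficients to precision $\epsilon$ with $O(\hat cT^2/\epsilon)$ classifier queries and $O(\hat c^2/\epsilon^2)$ data points, where $\hat c$ is the largest weight. Here we reduce these costs to $\tilde O(\sqrt{\hat c}\,T/\epsilon)$ and $\tilde O(\hat c/\epsilon^2)$, using the same oracles. The new bounds hold for every $T$ when precision is measured round by round. They also hold with all propagation of errors included, provided that at most $O(1/\epsilon)$ coefficients have magnitude below $\epsilon$. For this latter task and $T\le1/\epsilon$, we prove matching lower bounds: the optimal sample size is $N=\Theta(\hat c/\epsilon^2)$, and the query complexity is $\tilde\Theta(NT)$ classically and $\tilde\Theta(\sqrt N\,T)$ quantumly.

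---

*Introduction—* Boosting builds an accurate classifier out of inaccurate ones. In AdaBoost [1], the coefficient of each classifier is determined by its error on a reweighted distribution, and the weights depend on all earlier coefficients. This dependence causes two difficulties for a quantum computer. A weight in round $t$ involves $t-1$ earlier classifiers, which must be queried again whenever the state is prepared. Also, an error in one coefficient changes the target of every later round.

Wang, Ma, Hsieh and Yung [2] studied the computation of the coefficients of $T$ given, possibly probabilistic, classifiers. Their main result, Theorem 3 of [2], uses $O(\hat cT^2/\epsilon)$ queries and $O(\hat c^2/\epsilon^2)$ data points. Its analysis treats each round with the earlier values taken as exact, and no lower bound is given.

Later quantum boosters [3–6] also generate the classifiers by calling a weak learner. They bound the error of the final vote, and not the distance to the exact AdaBoost coefficients. The fastest of these, QuantumBoost [6], still spends $O(t)$ evaluations on a weight in round $t$. Applied to the present task, the relative-error amplitude estimation [7] used in [4, 6] gives $\tilde O(\sqrt{\hat c}\,T^2/\epsilon)$ queries, again round by round. We know of no better previous bound.

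In this Letter we remove a factor of $T$ from that bound, control the propagation of errors, and show that the result is optimal up to logarithms when $T\le1/\epsilon$. Throughout, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $\hat c$, $T$ and $1/\epsilon$. As in [2], we count queries and data points, not gates.

*Binary Classification—* An input $x$ with label $y(x)\in\{\pm1\}$ is drawn from a distribution $p$. The basis classifiers $H_1,\dots,H_T$ are independent given $x$, and $H_t$ errs with probability $q_t(1|x)=1-q_t(0|x)$. Put $h_t=H_t(x)y(x)\in\{\pm1\}$, and let $P$ be the law of $(h_1,\dots,h_T)$. We write $D[f]$ for the mean of $f$ under a distribution $D$. An algorithm receives a sample $S$ of $N$ independent labelled inputs. A classical query returns a fresh value of $h_t$ at a chosen input.

*Conventional AdaBoost—* The strong classifier is $\mathrm{sgn}\sum_t\alpha_tH_t$, where each $\alpha_t$ minimizes the exponential loss with the earlier coefficients held fixed. For both deterministic and probabilistic classifiers [2], this gives $D_0=P$ and

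$$R_t=D_{t-1}(h_t=-1),\qquad \alpha_t=\frac12\ln\frac{1-R_t}{R_t},\qquad D_t=D_{t-1}\,e^{-\alpha_th_t}\cosh\alpha_t. \tag{1}$$

We assume $0<R_t<1$. Note that $D_t[h_t]=0$. Define

$$c_t=\max\Big\{\frac1{2R_t},\frac1{2(1-R_t)}\Big\}=e^{|\alpha_t|}\cosh\alpha_t,\qquad C_t=\prod_{i\le t}c_i,\qquad \hat c=C_T.$$

This $\hat c$ is the parameter of [2]: the largest weight over all strings of outcomes. It satisfies $\sum_t|\alpha_t|\le\ln\hat c$.

Let $0<\epsilon\le1$. An algorithm *approximates the coefficients with precision $\epsilon$* if its outputs $\beta_t$ satisfy $\Pr(|\beta_t-\alpha_t|\le\epsilon)\ge3/4$ for each $t$. This also determines $R_t$ to within $\epsilon/2$. Coordinatewise medians of $O(\log(T/\delta))$ independent runs make all coefficients accurate at once with probability $1-\delta$.

We need two more parameters:

$$T_\epsilon=\#\{t:|\alpha_t|<\epsilon\},\qquad \Lambda=\sum_{t=1}^T\sqrt{C_t}.$$

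Each round with $|\alpha_t|\ge\epsilon$ multiplies $C_t$ by at least $e^\epsilon$. Summing a geometric series over those rounds gives

$$\Lambda\le\sqrt{\hat c}\,(T_\epsilon+1+2/\epsilon)\le3\sqrt{\hat c}\,(1/\epsilon+T_\epsilon). \tag{2}$$

The algorithms are given $\hat c$ and $T_\epsilon$, or upper bounds to use in their place. One may always use $T_\epsilon\le T$.

*Probabilistic AdaBoost—* We first determine how recursion (1) responds to random errors. Here $P$ may be any distribution with full support on a finite set on which the $h_t$ are $\pm1$-valued functions.

A *noisy run* consists of a random distribution $Q$ on that set and random real numbers $\beta_1,\dots,\beta_T$. Let $\mathcal F_t$ be generated by $Q,\beta_1,\dots,\beta_t$. Define

$$a_t^\pm=Q\Big[\mathbf 1\{h_t=\pm1\}\prod_{i<t}e^{-\beta_ih_i-|\beta_i|}\Big],\qquad \beta_t^*=\frac12\ln\frac{a_t^+}{a_t^-}. \tag{3}$$

Thus $\beta_t^*$ is the exact step for $Q$ after the coefficients already chosen. Call round $t$ *regular* if

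$$\min_\pm a_t^\pm\ge\frac1{6C_t}\qquad\text{and}\qquad\sum_{i<t}|\beta_i|\le1+\ln\hat c.$$

The run has *noise level* $\eta$ if the following two conditions hold.

1. For every fixed function $g$, $\ \mathbb E(Q[g]-P[g])^2\le\eta^2P[g^2]$.
2. In every regular round, $e_t=\tanh(\beta_t-\alpha_t)-\tanh(\beta_t^*-\alpha_t)$ satisfies
$$\mathbb E[e_t^2\mid\mathcal F_{t-1}]\le\tfrac12\eta^2C_t,\qquad \big|\mathbb E[e_t\mid\mathcal F_{t-1}]\big|\le\tfrac12\eta^2C_t.$$

**Theorem 1 (Stability of noisy runs).** *Suppose a run has noise level $\eta\le1/(120\Lambda)$. For each $t$, with probability at least $4/5$, all rounds are regular and $|\beta_t-\alpha_t|\le30\eta\sqrt{C_t}$.*

The accumulated error therefore has the same order as the error allowed in round $t$ alone. The proof is in the appendix. An AdaBoost step is an entropy projection [8], so its linearization is an orthogonal projection, as in Kaczmarz's method [9]. This makes the sensitivities to earlier errors square-summable.

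From now on, set

$$M=\big\lceil40000\sqrt{\hat c}\,(1/\epsilon+T_\epsilon)\big\rceil,\qquad N=M^2,\qquad\eta=100/M. \tag{4}$$

By (2), $\eta\Lambda\le1/120$. Also $30\eta\sqrt{\hat c}\le\epsilon$.

**Theorem 2 (Classical query complexity).** *A classical algorithm approximates the coefficients with precision $\epsilon$ using $N=O(\hat c(1/\epsilon+T_\epsilon)^2)$ data points and $NT$ queries.*

*Proof.* Query each classifier once on each point, and let $Q$ be the empirical law of the resulting vectors. Take $\beta_t=\beta_t^*$ when this is finite, and $\beta_t=0$ otherwise. Since $Q[g]$ is unbiased with variance at most $P[g^2]/N$, condition 1 holds. Condition 2 holds with $e_t=0$. Apply Theorem 1. ∎

*Quantum AdaBoost—* We use the oracles of [2],

$$\hat{\mathcal H}_i|x\rangle|0\rangle=|x\rangle\big(\sqrt{q_i(0|x)}\,|0\rangle+\sqrt{q_i(1|x)}\,|1\rangle\big).$$

A query is one application of $\hat{\mathcal H}_i$ or its inverse, for a classically specified $i$. Our algorithms do not need to query the index $i$ in superposition.

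Let $Q$ now be the law of $(h_1,\dots,h_T)$ when $x$ is uniform on $S$. The saving of a factor $T$ comes from two observations. First, $a_t^\pm/2$ is the acceptance probability of a random trial that consults, on average, at most $2\sum_{i<t}|\beta_i|$ earlier classifiers. In a regular round this is $O(1+\log\hat c)$. Second, when many copies of this trial run in superposition, few of them request any given classifier, so the copies can share their queries. The appendix turns these observations into the following lemma.

**Lemma 1 (Amplitude estimation with shared queries).** *Fix $S$ and $\beta_1,\dots,\beta_{t-1}$, of which at most $K$ are nonzero, with $K\ge1$. Let $B=\sum_{i<t}|\beta_i|$, and let $a$ be either $a_t^+$ or $a_t^-$. Let $M\ge2$ be any integer with $a\ge M^{-2}$, let $0<\delta<1/2$, and put $L=\ln(MK/\delta)$.*

*There is a procedure, which is not told $a$, with the following property. Under a suitable coupling, except with probability $\delta$, it makes*

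$$O\big((M+KL/\sqrt a)(B+L)\big)$$

*queries and returns $2\sin^2(\theta+Z)$. Here $\theta=\arcsin\sqrt{a/2}$, and $Z$ has a symmetric density depending only on $M$, with $\mathbb EZ^2\le25/(4M^2)$.*

**Algorithm 1: Quantum AdaBoost with shared queries**

1. Input a sample $S$ of size $N=M^2$, with $M$ as in (4).
2. For $t=1,\dots,T$:
   - Obtain estimates $\hat a_t^+$ and $\hat a_t^-$ by independent calls to Lemma 1, with $K=T$ and $\delta=1/(100T)$.
   - Set $\beta_t=\frac12\ln(\hat a_t^+/\hat a_t^-)$.
3. Output $\beta_1,\dots,\beta_T$. If the query count ever exceeds a sufficiently large constant times $TM\log^2M$, stop and output zeros instead.

The next theorem is the main result.

**Theorem 3 (Quantum query complexity).** *Algorithm 1 approximates the coefficients with precision $\epsilon$ using*

$$O\Big(\sqrt{\hat c}\;T\Big(\frac1\epsilon+T_\epsilon\Big)\log^2\frac{2\hat cT}{\epsilon}\Big)$$

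*queries and $O(\hat c(1/\epsilon+T_\epsilon)^2)$ data points. In particular, if $T_\epsilon=O(1/\epsilon)$, it uses $\tilde O(\sqrt{\hat c}\,T/\epsilon)$ queries and $O(\hat c/\epsilon^2)$ data points.*

The condition $T_\epsilon=O(1/\epsilon)$ holds whenever $T\le1/\epsilon$. It also holds for arbitrary $T$ if every classifier has $|R_t-\frac12|\ge\epsilon/2$, since then $T_\epsilon=0$.

*Proof.* Consider an ideal run. In regular rounds it uses $\hat a_t^\pm=2\sin^2(\theta^\pm+Z^\pm)$, with fresh independent $Z^\pm$ as in Lemma 1. In other rounds it sets $\beta_t=0$. We check that this run has noise level $\eta$.

The quantity $Q[g]$ is an average of $N$ independent copies of $\mathbb E[g\mid x]$, so condition 1 holds.

For condition 2, condition on $\mathcal F_{t-1}$ in a regular round. Then $\sin^2\theta^\pm\ge1/(12C_t)$. Put

$$\zeta=\sqrt{12C_t}\,(|Z^+|+|Z^-|),\qquad \ell=\big(1-\tanh^2(\beta_t^*-\alpha_t)\big)(Z^+\cot\theta^+-Z^-\cot\theta^-).$$

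We have $\mathbb E\zeta^2\le300C_t/M^2$, $\ \mathbb E\ell=0$ and $|\ell|\le\zeta$.

Suppose $\zeta\le1/2$. Between $\theta^\pm$ and $\theta^\pm+Z^\pm$, the sine is at least $\frac12\sin\theta^\pm$. Since $(\ln\sin)''=-1/\sin^2$, Taylor's theorem gives

$$\big|\beta_t-\beta_t^*-(Z^+\cot\theta^+-Z^-\cot\theta^-)\big|\le2\zeta^2.$$

Hence $|e_t|\le|\beta_t-\beta_t^*|\le2\zeta$. Since $|\tanh''|\le1$, we also get $|e_t-\ell|\le4\zeta^2$.

If $\zeta>1/2$, then $|e_t|\le2\le4\zeta$ and $|e_t-\ell|\le5\zeta\le10\zeta^2$. Combining the two cases,

$$\mathbb Ee_t^2\le4800\,C_t/M^2,\qquad|\mathbb Ee_t|\le3000\,C_t/M^2.$$

Both bounds are below $\eta^2C_t/2$. By Theorem 1, for each $t$, with probability at least $4/5$ all rounds of the ideal run are regular and $|\beta_t-\alpha_t|\le\epsilon$.

Couple Algorithm 1 to the ideal run until the first irregular round. Lemma 1 applies in each regular round, and its $2T$ calls fail with total probability at most $1/50$. In those rounds $B,L=O(\log M)$. Since $\Lambda\le M$, their total cost is

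$$\sum_tO\big((M+T\sqrt{C_t}\log M)\log M\big)=O(TM\log^2M),$$

which is within the budget. The success probability is at least $4/5-1/50>3/4$. ∎

No condition on $T_\epsilon$ is needed if each coefficient only has to be accurate given the preceding ones. Let $\bar a_t^\pm$ and $\bar\beta_t$ be the quantities in (3), computed with the true law $P$ in place of $Q$. The largest weight produced by the steps $\beta_1,\dots,\beta_{t-1},\bar\beta_t$ is

$$\bar C_t=\frac1{2\min_\pm\bar a_t^\pm}.$$

It equals $C_t$ when the preceding coefficients are exact.

**Theorem 4 (Round-by-round precision).** *For all $T$, $c\ge1$ and $0<\epsilon\le1$, there is a quantum algorithm using $\tilde O(\sqrt c\,T/\epsilon)$ queries and $\tilde O(c/\epsilon^2)$ data points with the following guarantee. With probability at least $3/4$, its outputs satisfy $|\beta_t-\bar\beta_t|\le\epsilon$ simultaneously for all $t$ such that $\bar C_1,\dots,\bar C_t\le c$.*

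The proof, given in the appendix, rounds small coefficients to zero so that Lemma 1 applies with a small $K$.

*Lower Bounds—* When $T\le1/\epsilon$, Theorems 2 and 3 cannot be improved beyond logarithmic factors.

**Theorem 5 (Optimality).** *Let $c\ge8$ and $\epsilon\le\min\{1/T,1/10\}$. Suppose an algorithm approximates the coefficients with precision $\epsilon$ on every instance with $T$ classifiers and $\hat c\le c$. Then it needs $\Omega(c/\epsilon^2)$ data points. Even if $p$ is known, it needs*

$$\Omega\Big(\frac{\sqrt c\;T}{\epsilon\log^2c}\Big)\ \text{quantum queries},\qquad\text{or}\qquad\Omega\Big(\frac{c\,T}{\epsilon^2\log^2c}\Big)\ \text{queries if it is classical}.$$

*The quantum bound holds even if the classifier index can be queried in superposition.*

The proof in the appendix hides about $T/\log^2c$ bits in biases of order $\epsilon/\sqrt c$. A fixed sequence of later classifiers then makes AdaBoost amplify all these biases to order $\epsilon$ at once.

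*Discussion and Conclusion—* Table I compares the bounds. For $T\le1/\epsilon$ and $N=\Theta(\hat c/\epsilon^2)$, the classical and quantum query complexities are $\tilde\Theta(NT)$ and $\tilde\Theta(\sqrt N\,T)$. The quadratic speedup in $N$ thus holds against every classical algorithm, is the largest possible, and costs no extra factor of $T$.

**Table I.** Cost of approximating the coefficients. The second row assumes $T_\epsilon=O(1/\epsilon)$, and the third assumes $T\le1/\epsilon$.

| | Data points | Classical queries | Quantum queries |
|---|---|---|---|
| Ref. [2] | $O(\hat c^2/\epsilon^2)$ | $O(\hat c^2T/\epsilon^2)$ | $O(\hat cT^2/\epsilon)$ |
| Theorems 2 and 3 | $O(\hat c/\epsilon^2)$ | $O(\hat cT/\epsilon^2)$ | $\tilde O(\sqrt{\hat c}\,T/\epsilon)$ |
| Theorem 5 | $\Omega(\hat c/\epsilon^2)$ | $\tilde\Omega(\hat cT/\epsilon^2)$ | $\tilde\Omega(\sqrt{\hat c}\,T/\epsilon)$ |

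The optimal cost of tracking the exact coefficients remains open when $T_\epsilon\gg1/\epsilon$. There the query bound of Theorem 3 is still, up to logarithms, no larger than that of [2], but its sample size can be larger. Theorem 4 keeps both improvements in that regime for round-by-round precision.

---

# Appendix

## Proof of Theorem 1

Write $w_t=\sqrt{C_t}$, $\ \Delta_t=\beta_t-\alpha_t$ and $\tau_t=\tanh\Delta_t$. The notation $\|\cdot\|_2$ means root mean square over the randomness of the run. The distributions $D_t$ are those of the exact recursion (1), so they are not random.

**An exact recursion.** Define

$$u_t=\frac QP\prod_{i\le t}(1-\tau_ih_i)-1,\qquad X_t=D_t[u_{t-1}],\qquad Y_t=D_t[h_tu_{t-1}].$$

Substitute $e^{-\Delta_ih_i}=(1-\tau_ih_i)\cosh\Delta_i$ into (3), and use (1) and $D_t[h_t]=0$. This gives

$$a_t^\pm=\Big(\prod_{i<t}e^{|\alpha_i|-|\beta_i|}\cosh\Delta_i\Big)\frac{e^{\pm\alpha_t}}{C_{t-1}\cosh\alpha_t}\cdot\frac{1+X_t\pm Y_t}2. \tag{5}$$

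In a regular round it follows that $\tanh(\beta_t^*-\alpha_t)=Y_t/(1+X_t)$. Define

$$\rho_t=D_t[h_tu_t]=Y_t-\tau_t(1+X_t). \tag{6}$$

In a regular round, $\rho_t=-(1+X_t)e_t$.

Let $\Pi_tf=f-h_tD_t[h_tf]$. Since $u_t=(1-\tau_th_t)u_{t-1}-\tau_th_t$ and $\Pi_th_t=0$, we have

$$u_t=\Pi_t\big[(1-\tau_th_t)u_{t-1}\big]+\rho_th_t. \tag{7}$$

**Square-summable sensitivities.** Use the inner products $\langle f,g\rangle_t=D_t[fg]/C_t$, with norms $|\cdot|_t$. The vector $w_th_t$ has unit norm, and $\Pi_t$ is the orthogonal projection onto its complement. Moreover,

$$\langle f,g\rangle_t=\langle r_tf,g\rangle_{t-1},\qquad\text{where }r_t=e^{-\alpha_th_t-|\alpha_t|}\in(0,1].$$

Fix a nonrandom $g$ with $|g|_t\le1$. Starting from $g_t=g$, define backwards

$$b_i=\langle g_i,w_ih_i\rangle_i,\qquad g_{i-1}=r_i\Pi_ig_i.$$

These quantities are nonrandom, and $|g_{i-1}|_{i-1}^2\le|\Pi_ig_i|_i^2=|g_i|_i^2-b_i^2$. Hence $|g_i|_i\le1$ for all $i$, and $\sum_ib_i^2\le1$. Pair (7) at time $i$ with $g_i$ and telescope:

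$$\langle g,u_t\rangle_t=\langle g_0,u_0\rangle_0+\sum_{i\le t}\frac{b_i\rho_i}{w_i}-\sum_{i\le t}\tau_i\langle h_ig_{i-1},u_{i-1}\rangle_{i-1}. \tag{8}$$

**Stopping.** Fix $0<\kappa\le1/4$. Let $\mathcal E_0$ be the sure event, and define

$$\mathcal G_t=\mathcal E_{t-1}\cap\{|X_t|,|Y_t|\le\tfrac14\},\qquad \mathcal E_t=\mathcal G_t\cap\Big\{\sum_{i\le t}\frac{\tau_i^2}{w_i}\le\frac{\kappa^2}\Lambda\Big\}.$$

On $\mathcal E_t$, Cauchy–Schwarz gives $\sum_{i\le t}|\tau_i|\le\kappa$. Consequently $|\Delta_i|\le\frac{16}{15}|\tau_i|$ for $i\le t$, and

$$\sum_{i\le t}|\Delta_i|\le\tfrac{16}{15}\kappa. \tag{9}$$

On $\mathcal G_t$, equations (5) and (9) give $a_t^\pm\ge e^{-4/15}/(4C_t)>1/(6C_t)$ and $\sum_{i<t}|\beta_i|\le1+\ln\hat c$. Thus round $t$ is regular on $\mathcal G_t$. This event belongs to $\mathcal F_{t-1}$, and on it condition 2 yields

$$\mathbb E[\rho_t^2\mid\mathcal F_{t-1}]\le\eta^2w_t^2,\qquad\big|\mathbb E[\rho_t\mid\mathcal F_{t-1}]\big|\le\eta^2w_t^2. \tag{10}$$

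**The main estimate.** We claim that

$$\nu_t:=\sup_{|g|_t\le1}\big\|\mathbf 1_{\mathcal E_t}\langle g,u_t\rangle_t\big\|_2\le4\eta, \tag{11}$$

where the supremum is over nonrandom $g$. Condition 1 gives $\nu_0\le\eta$. It also bounds the root mean square of the first term of (8) by $\eta$.

On $\mathcal E_t$, the second term of (8) equals $\sum_ib_i\mathbf 1_{\mathcal G_i}\rho_i/w_i$. Split each summand into its conditional mean given $\mathcal F_{i-1}$ and a martingale difference. By (10), the martingale has root mean square at most $\eta(\sum_ib_i^2)^{1/2}\le\eta$. The conditional means add up to at most $\eta^2\Lambda\le\eta$ in absolute value.

On $\mathcal E_t$, Cauchy–Schwarz bounds the absolute value of the third term by

$$\frac\kappa{\sqrt\Lambda}\Big(\sum_{i\le t}w_i\,\mathbf 1_{\mathcal E_{i-1}}\langle h_ig_{i-1},u_{i-1}\rangle_{i-1}^2\Big)^{1/2}.$$

Each $h_ig_{i-1}$ is nonrandom and has norm at most one. This expression therefore has root mean square at most $\kappa\max_{i<t}\nu_i$. We obtain $\nu_t\le3\eta+\kappa\max_{i<t}\nu_i$, and (11) follows by induction.

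**The probability of stopping.** We can write

$$X_t=w_t\langle r_tw_t,u_{t-1}\rangle_{t-1},\qquad Y_t=w_t\langle r_tw_th_t,u_{t-1}\rangle_{t-1}.$$

Both test functions have norm at most one. By (11), $\mathbf 1_{\mathcal E_{t-1}}X_t$ and $\mathbf 1_{\mathcal E_{t-1}}Y_t$ have root mean square at most $4\eta w_t$. Equations (6) and (10) then give

$$\|\mathbf 1_{\mathcal G_t}\tau_t\|_2\le\tfrac43(4+1)\eta w_t\le7\eta w_t. \tag{12}$$

If $\mathcal E_T$ fails, then either some event $\mathcal E_{t-1}\setminus\mathcal G_t$ occurs, or $\sum_t\mathbf 1_{\mathcal G_t}\tau_t^2/w_t>\kappa^2/\Lambda$. By Markov's inequality,

$$\Pr(\mathcal E_T^c)\le512\eta^2\sum_tw_t^2+\frac{49\eta^2\Lambda^2}{\kappa^2}\le\Big(\frac{9\eta\Lambda}\kappa\Big)^2. \tag{13}$$

Take $\kappa=1/4$, so that (13) is at most $0.09$. By (12), $\Pr(\mathcal E_T\text{ and }|\tau_t|>25\eta w_t)<0.08$. Outside these two events, all rounds are regular and $|\Delta_t|\le\frac{16}{15}\cdot25\eta w_t\le30\eta w_t$. ∎

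*Remark (Linear response).* Suppose in addition that $\beta_t=\beta_t^*$ in every round. Then all $\rho_t$ vanish. Define

$$Y_t^{\rm lin}=D_t[h_t\,\Pi_{t-1}\cdots\Pi_1u_0].$$

Apply (8) at time $t-1$ with $g=r_tw_th_t$. The left side is $Y_t/w_t$, the first term is $Y_t^{\rm lin}/w_t$, and the second term is zero. The bound on the third term shows that, for every $0<\kappa\le1/4$,

$$\big\|\mathbf 1_{\mathcal E_T}(Y_t-Y_t^{\rm lin})\big\|_2\le4\kappa\eta w_t. \tag{14}$$

## Proof of Lemma 1

Several ingredients are known. Evaluating only a random subset of weak factors appears in minibatched sampling [10] and in the simulation of fractional queries [11]. The sine window is from [12], and the random phase shift is from [13, 14]. Unbiased quantum estimates were used to limit accumulated error in [15]. Amplitude estimation was distributed over several copies in [16, 17] to reduce depth. Here the copies serve to reduce the number of queries.

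**One trial.** Draw $x$ uniformly from $S$, toss a fair coin, and form a set $J$ containing each $i<t$ independently with probability

$$p_i=1-e^{-2|\beta_i|}\le2|\beta_i|.$$

Query the classifiers in $J\cup\{t\}$. Accept if the coin shows heads, $h_t$ has the prescribed sign, and $\beta_ih_i<0$ for every $i\in J$. Given $h_i$, index $i$ passes with probability $e^{-\beta_ih_i-|\beta_i|}$. The acceptance probability is therefore $a/2\le1/2$.

Let $|\psi\rangle$ be the superposition over $x$, the coin and $J$, with all answer qubits zero. Preparing it takes no queries. Let $V$ apply $\hat{\mathcal H}_i$ for $i\in J\cup\{t\}$ in increasing order, and let $A$ project onto acceptance.

Let $\mathcal P$ be the plane spanned by the accepting component $V^\dagger AV|\psi\rangle$ and the rejecting component $V^\dagger(I-A)V|\psi\rangle$. Both reflections in

$$G=(2|\psi\rangle\langle\psi|-I)\cdot V^\dagger(I-2A)V$$

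preserve $\mathcal P$. On this plane, $G$ is a rotation with eigenvalues $e^{\pm2i\theta}$ [7].

**Sharing queries.** Take $K$ copies of these registers. A *sweep* applies $V^\dagger(I-2A)V$ to every copy, with the middle reflection of each copy controlled by an ancilla. Together with query-free reflections about $|\psi\rangle$, one sweep applies a controlled $G$ or $G^{-1}$ to each copy.

To implement a sweep, give classifier $t$ exactly $K$ slots. Give each $i<t$ with $\beta_i\ne0$ a number $n_i=\lceil3Kp_i\rceil+L'$ of slots, where the integer $L'=O(L)$ is chosen below. For each classifier in turn:

1. Reversibly swap the input and answer registers of the requesting copies into its slots, as far as the slots allow. Unfilled slots hold scratch qubits.
2. Query every slot.
3. Swap back.

Then apply the controlled reflections $I-2A$, and undo the preceding circuit. The cost is $O(K(B+L))$ queries. On the subspace where no classifier has more requests than slots, this circuit equals the sweep, because the operations on scratch qubits cancel.

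Consider any state in which every copy lies in $\mathcal P$, possibly entangled with the other copies and with ancillas. The projector $V^\dagger AV$ commutes with the measurement of $J$. To find the joint law of the sets $J$, we may therefore first measure this projector on each copy. Given the outcomes, the copies are independent, and

$$\Pr(i\in J\mid\text{accept})\le p_i,\qquad\Pr(i\in J\mid\text{reject})\le2p_i.$$

The first bound holds because adding $i$ to $J$ cannot increase the acceptance probability. The second holds because rejection has probability at least $1/2$.

The number $U_i$ of requests for $i$ thus satisfies $\mathbb E2^{U_i}\le e^{2Kp_i}$, so $\Pr(U_i>n_i)\le2^{-L'}$. On every such state, the implemented sweep differs from the exact one by at most $2\sqrt{K2^{-L'}}$ in norm. We analyze the procedure with exact sweeps and account for this error at the end.

**Symmetric phase estimation.** Prepare a control register $\sum_{k=0}^{m-1}f_k|k\rangle$, where $f_k\propto\sin\frac{\pi(k+1)}{m+1}$. Suppose $|k\rangle$ acquires the phase $e^{ik\varphi}$. Multiply it by $e^{ik\xi}$, with $\xi$ uniform on $[0,2\pi)$, and measure in the Fourier basis. On outcome $l$, report $\hat\varphi=2\pi l/m-\xi$.

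The error $y=\hat\varphi-\varphi$, reduced to $[-\pi,\pi)$, has the symmetric density $|\sum_kf_ke^{iky}|^2/(2\pi)$. Hence

$$\mathbb E\cos y=\sum_kf_kf_{k+1}=\cos\frac\pi{m+1},\qquad \mathbb Ey^2\le\frac{\pi^2}2\,\mathbb E(1-\cos y)\le\frac{25}{m^2}. \tag{15}$$

**Finding the direction of each rotation.** Start every copy in $|\psi\rangle$. Only controlled powers of $G$ will act on it. We may therefore analyze copy $j$ as an eigenvector with eigenvalue $e^{2i\sigma_j\theta}$, for an unknown sign $\sigma_j$.

For $m=2,4,8,\dots$ up to $40M$, perform size-$m$ phase estimation $r=O(L)$ times on every copy in parallel, using separate control registers. For each copy, take the median of the values $\sin\hat\varphi$. Stop once all $K$ medians exceed $10/m$ in absolute value, and take their signs as the $\sigma_j$. If this never happens, return $1$.

By (15), a single value is within $10/m$ of $\sigma_j\sin2\theta$ with probability at least $3/4$. A median misses this interval with probability at most $e^{-r/8}$. For suitable $r$, all medians at all scales are therefore accurate except with probability $\delta/2$. In that case the reported signs are correct. Since $\sin2\theta\ge\sqrt a$, the loop stops at some $m\le40/\sqrt a\le40M$, after $O(L/\sqrt a)$ sweeps.

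**Adding the phases.** Now use one control register of size $M$. Split each value $k$ as $k_1+\dots+k_K$, with $0\le k_j\le\lceil M/K\rceil$, and apply $G^{\sigma_jk_j}$ to copy $j$. This takes $\lceil M/K\rceil$ sweeps and produces the phase $e^{2ik\theta}$. Perform the measurement above and return $2\sin^2(\hat\varphi/2)$. The output has the stated form, with $Z=y/2$.

The total query count is

$$O\big((\lceil M/K\rceil+L/\sqrt a)\,K(B+L)\big)=O\big((M+KL/\sqrt a)(B+L)\big).$$

Finally, no execution uses more than $O(ML)$ sweeps, and exact sweeps keep all copies in $\mathcal P$. By telescoping, replacing them with the implemented sweeps changes the law of the whole measurement record by $O(ML\sqrt{K2^{-L'}})$ in total variation. A suitable $L'=O(L)$ makes this at most $\delta/2$. ∎

## Proof of Theorem 4

Put $\xi=\epsilon/(100\sqrt c)$ and $k=\lceil2\log_2(c/\xi)\rceil$. In this proof $M$ and $N$ are chosen afresh.

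**The sample.** Let $E$ be a conjunction of at most $k+1$ conditions of the form $h_i=\pm1$. There are at most $(2T+1)^{k+1}$ such events. Each $Q(E)$ is an average of independent $[0,1]$-valued variables with mean $P(E)$.

Hoeffding's inequality [18] bounds the tail of such an average beyond $q$ by $e^{-N\,\mathrm{kl}(q\|P(E))}$, where $\mathrm{kl}$ is binary relative entropy. Since $\mathrm{kl}(q\|q')\ge(\sqrt q-\sqrt{q'})^2$,

$$\Pr\Big(\big|\sqrt{Q(E)}-\sqrt{P(E)}\big|>\xi\Big)\le2e^{-N\xi^2}.$$

With $N=O(k\log(2T)/\xi^2)$, none of these deviations occurs, with probability at least $7/8$. Fix such a sample.

Consider any coefficients with $\sum_{i<t}|\beta_i|\le\ln c$. The trial in the proof of Lemma 1 expresses $a_t^\pm$ and $\bar a_t^\pm$ as $\mathbb E_JQ(E_J)$ and $\mathbb E_JP(E_J)$, where $E_J$ is a conjunction of $|J|+1$ conditions. Since $\mathbb E2^{|J|}\le c^2$, we have $\Pr(|J|>k)\le\xi^2$. Joint convexity of $(\sqrt q-\sqrt{q'})^2$ then gives

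$$\Big(\sqrt{a_t^\pm}-\sqrt{\bar a_t^\pm}\Big)^2\le2\xi^2. \tag{16}$$

This holds uniformly in the coefficients, so they may depend on the sample.

**The algorithm.** In each round, estimate $a_t^\pm$ by the median $\hat a_t^\pm$ of $O(\log2T)$ calls to Lemma 1. Use $M=\lceil8/\xi\rceil$ and $K=1+\lceil2\epsilon^{-1}\ln c\rceil$, and let $\delta$ be a sufficiently small multiple of $T^{-2}$.

Let $b_t=\frac12\ln(\hat a_t^+/\hat a_t^-)$. Set $\beta_t=b_t$ if $|b_t|>2\epsilon/3$, and $\beta_t=0$ otherwise. If $\sum_{i<t}|\beta_i|>\ln c$, or if a call exceeds the budget below, set all remaining coefficients to zero.

**Correctness.** We show inductively that $|b_t-\bar\beta_t|\le\epsilon/3$ as long as $\bar C_1,\dots,\bar C_t\le c$. By the rounding rule, this implies both $|\beta_t-\bar\beta_t|\le\epsilon$ and $|\beta_t-\bar\beta_t|\le|\bar\beta_t|$.

The total mass $s_i=\bar a_i^++\bar a_i^-$ starts at $s_1=1$. For $i<t$, the inductive hypothesis gives

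$$s_{i+1}=s_i\,e^{-|\beta_i|}\frac{\cosh(\beta_i-\bar\beta_i)}{\cosh\bar\beta_i}\le s_i\,e^{-|\beta_i|}.$$

If $\bar C_t\le c$, then $s_t\ge1/c$. Hence $\sum_{i<t}|\beta_i|\le\ln c$, and at most $K$ of these coefficients are nonzero. By (16), $a_t^\pm\ge1/(4c)$. Lemma 1 therefore applies, with a budget per call of

$$O\big((M+KL\sqrt c)(\ln c+L)\big)=\tilde O(\sqrt c/\epsilon).$$

We have $\Pr(|Z|>5/M)\le1/4$. So, except with probability $1/(8T)$, all calls in the round stay within budget and both medians satisfy $|\sqrt{\hat a_t^\pm}-\sqrt{a_t^\pm}|\le\xi$. By (16), they then estimate $\sqrt{\bar a_t^\pm}$ with relative error at most $3\xi\sqrt{2c}<\epsilon/20$. This gives $|b_t-\bar\beta_t|\le\epsilon/3$. A union bound over the sample and the $T$ rounds completes the proof. ∎

## Proof of Theorem 5

Appending fair coins as classifiers leaves $\hat c$ unchanged. It therefore suffices to construct instances with at most $T$ classifiers. All labels will be $+1$.

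**One classifier.** Consider the two values $\alpha_1=\frac12\ln c$ and $\alpha_1=\frac12\ln c-3\epsilon$. Both give $\hat c\le c$, and an algorithm with precision $\epsilon$ distinguishes them. The corresponding error rates $R_1=1/(1+e^{2\alpha_1})$ are $\Theta(1/c)$ and differ by $O(\epsilon/c)$. The relative entropy between the two Bernoulli laws is $O(\epsilon^2/c)$.

First realize $R_1$ as the unknown mass of the only point on which a fixed deterministic classifier errs. Pinsker's inequality gives the sample bound $\Omega(c/\epsilon^2)$.

Next realize $R_1$ as the error probability on a single known input. The same argument gives $\Omega(c/\epsilon^2)$ classical queries. The two quantum oracles can be taken to be rotations by $\arcsin\sqrt{R_1}$, which differ by $O(\epsilon/\sqrt c)$ in norm. Distinguishing them takes $\Omega(\sqrt c/\epsilon)$ queries.

Now set

$$n=\lfloor\log_2c\rfloor-2\ge1,\qquad k=\lfloor10^{-8}T/n^2\rfloor,\qquad\eta=20\epsilon\,2^{-n/2}.$$

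If $k=0$, then $T=O(\log^2c)$ and the preceding bounds prove the theorem. Assume $k\ge1$.

**The hidden classifiers.** Let $x=(\omega,z)$ be uniform on $\{1,\dots,2^{n+1}\}\times\{\pm1\}^k$. Define the nested sets $A_l=\{\omega\le2^{n-l}\}$ for $0\le l\le n$. We specify a classifier by its mean $m(x)=\mathbb E[h\mid x]$.

By (1), its coefficient $\alpha$ is such that $\tanh\alpha$ equals the current mean of $m$. Its round multiplies the law of $x$ by

$$\frac{1-m(x)\tanh\alpha}{1-\tanh^2\alpha}.$$

Choose $0<\lambda\le2\eta$ with $\lambda/(2(1-\lambda^2))=\eta$. For a secret $s\in\{\pm1\}^k$, the first $k$ classifiers have means

$$m(x)=\tfrac12z_j\mathbf 1_{A_0}-\lambda s_j,\qquad j=1,\dots,k.$$

Before round $j$, the bit $z_j$ is still uniform and independent of $\omega$. Thus $\tanh\alpha=-\lambda s_j$, and the round multiplies the law of $x$ by $1+\eta s_jz_j\mathbf 1_{A_0}$. After these $k$ rounds the law is

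$$p_s=p\prod_{j=1}^k(1+\eta s_jz_j\mathbf 1_{A_0}).$$

Together they contribute a factor $(1-\lambda)^{-k}\le2$ to $\hat c$.

**The public classifiers.** The remaining classifiers do not depend on $s$. Call a classifier with mean $z_jf(\omega)$ a *probe of channel $j$*. There are $n$ stages. Stage $l$ consists of $r=16n$ probes of each channel, specified below, followed by a deterministic classifier that errs exactly on $A_l$. After the last stage comes one *readout* probe of each channel, with $f=\mathbf 1_{A_n}$. The total number of classifiers is

$$2k+n(16nk+1)\le19n^2k\le T.$$

Let $P$ and $Q_s$ be the joint laws of $x$ and the public outputs when $x\sim p$ and $x\sim p_s$, respectively. Number the public rounds from one, and use the notation of Theorem 1 for the reference law $P$. The true public coefficients of instance $s$ are then the numbers $\beta_t=\beta_t^*$ of the exact run on $Q_s$.

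For uniformly random $s$, this run has noise level $\eta$. Indeed, with $z_I=\prod_{j\in I}z_j$, Bessel's inequality gives

$$\mathbb E_s(Q_s[g]-P[g])^2=\sum_{I\ne\emptyset}\eta^{2|I|}\,P[g\mathbf 1_{A_0}z_I]^2\le\eta^2P[g^2].$$

In the reference run, $z$ remains uniform and independent of $\omega$, so every probe has $\alpha_t=0$. By induction, during stage $l$ the set $A_{l-1}$ has mass $1/2$, spread uniformly. The last classifier of the stage thus has $R_t=1/4$ and $c_t=2$, and it raises the mass of $A_l$ to $1/2$. At the readouts, $w_t=2^{n/2}$. Since $\epsilon T\le1$, it follows that

$$\eta\Lambda\le20\epsilon\cdot19n^2k\le4\cdot10^{-6}. \tag{17}$$

**Choosing the probes.** We compute the linear response. Let

$$\bar u_t(x)=\mathbb E_P[\Pi_t\cdots\Pi_1u_0\mid x].$$

The density $D_t/P$ depends only on $\omega$, and $h_t$ is independent of the earlier outputs given $x$. Therefore

$$Y_t^{\rm lin}=D_t[m_t\bar u_{t-1}],\qquad\bar u_t=\bar u_{t-1}-m_tY_t^{\rm lin}.$$

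Write the coefficient of the monomial $z_j$ in $\bar u_t$ as $\eta s_j\phi_j(\omega)$. Initially $\phi_j=\mathbf 1_{A_0}$. A probe of channel $j$ has $Y_t^{\rm lin}=\eta s_jD_t[f\phi_j]$ and acts by

$$\phi_j\ \longmapsto\ \phi_j-f\,D_t[f\phi_j]. \tag{18}$$

All other classifiers leave $\phi_j$ unchanged.

During stage $l$, the functions $2\cdot\mathbf 1_{A_l}$ and $2\cdot\mathbf 1_{A_{l-1}\setminus A_l}$ are orthonormal under the current reference distribution. Every unit vector $d$ in their plane satisfies $|d|\le2$ pointwise, so $f=d/2$ defines a valid probe.

Suppose $\phi_j$ lies in this plane, and choose $d$ at angle $\pi/2-\gamma$ from it. Then (18) multiplies the length of $\phi_j$ by at least $1-\frac14\sin^2\gamma$. It also rotates $\phi_j$, in whichever direction we choose, through an angle with tangent

$$\frac{\sin\gamma\cos\gamma}{4-\sin^2\gamma}.$$

For $0\le\gamma\le\pi/4$, this expression takes every value in $[0,1/7]$ and is at least $\sin\gamma/(4\sqrt2)$. Since $\tan(\pi/(4r))\le1/r$, we can choose $\gamma$ so that the rotation is exactly $\pi/(4r)$ and the length factor is at least $1-8/r^2$.

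The angle between $\mathbf 1_{A_{l-1}}$ and $\mathbf 1_{A_l}$ is $\pi/4$. Thus $r$ such probes carry $\mathbf 1_{A_{l-1}}$ to $\sqrt2\,\mathbf 1_{A_l}$, times the length factors. Over all $n$ stages, the product of these factors is at least $1-8n/r=1/2$. These choices do not depend on $s$.

At the end, $\phi_j$ is a multiple of $\mathbf 1_{A_n}$ with coefficient at least $2^{n/2}/2$. Since $A_n$ has mass $1/2$, the readout $t$ of channel $j$ satisfies

$$s_jY_t^{\rm lin}\ge\eta\,2^{n/2}/4=5\epsilon. \tag{19}$$

**The true coefficients reveal the secret.** Take $\kappa=1/320$. By (13) and (17), the event $\mathcal E_T$ for the public run has probability at least $0.99$ over $s$. The function $|\alpha|+\ln\cosh\alpha$ is 2-Lipschitz. So on this event, (9) shows that the full instance has

$$\hat c\le2\cdot2^ne^{32\kappa/15}\le2^{n+2}\le c.$$

At a readout, the right side of (14) is $\epsilon/4$. By Chebyshev's inequality, for each $j$, with probability at least $0.98$ both $\mathcal E_T$ and $|Y_t-Y_t^{\rm lin}|\le5\epsilon/2$ hold. Then (6) and (19) give

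$$s_j\tanh\beta_t=\frac{s_jY_t}{1+X_t}\ge2\epsilon.$$

Any estimate of this coefficient within $\epsilon$ has sign $s_j$. The assumed algorithm therefore guesses each bit of a uniformly random secret with probability at least $0.98\cdot\frac34>0.7$. Let $q$ be its query bound on instances with $\hat c\le c$. On other instances we stop it after $q$ queries.

**Classical queries.** The answer to a query of a hidden classifier is a Bernoulli variable. Its parameter is within $\lambda/2$ of a number in $[1/4,3/4]$ that does not depend on $s$. Conditionally on the past, it therefore carries $O(\lambda^2)$ mutual information about $s$. Public queries and data points carry none.

Guessing each of $k$ independent bits with probability $0.7$ requires $\Omega(k)$ information, by Fano's inequality applied to each bit. Hence

$$q=\Omega(k/\lambda^2)=\Omega\Big(\frac{cT}{\epsilon^2\log^2c}\Big).$$

**Quantum queries.** We use the adversary argument of Ambainis [19]. Realize every oracle as an $x$-controlled rotation, and allow $O_s=\sum_t|t\rangle\langle t|\otimes\hat{\mathcal H}_t$, its inverse and their controlled versions.

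Let $s^j$ be $s$ with bit $j$ flipped, and let $F_j$ project onto the index of the $j$th hidden classifier. The operators $O_s$ and $O_{s^j}$ differ only on the range of $F_j$. There they differ by at most $2\lambda$ in norm, because the error probabilities lie in $[1/8,7/8]$ and change by $\lambda$.

Let $\Psi_s$ be the purified state of the algorithm, and define

$$\Phi=\sum_{j=1}^k\mathbb E_s\,|\langle\Psi_s|\Psi_{s^j}\rangle|.$$

Initially $\Phi=k$. One query changes $\Phi$ by at most

$$2\lambda\sum_j\mathbb E_s\|F_j\Psi_s\|\,\|F_j\Psi_{s^j}\|\le2\lambda\,\mathbb E_s\sum_j\|F_j\Psi_s\|^2\le2\lambda.$$

Two equally likely pure states with overlap $o$ can be distinguished with probability at most $(1+\sqrt{1-o^2})/2$. By concavity, average success $0.7$ on bit $j$ forces its average overlap to be at most $\sqrt{0.84}<0.92$. Thus $\Phi\le0.92k$ at the end, and

$$q\ge\frac{0.04\,k}{\lambda}=\Omega\Big(\frac{\sqrt c\;T}{\epsilon\log^2c}\Big).\qquad∎$$
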